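\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{A Short Proof of Feasibility for the Alternating Direction Penalty Method, with a Correction for Nonconvex ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating direction methods are a common way to split nonconvex problems with a linear coupling constraint. Magn\'usson, Weeraddana, Rabbat, and Fischione proved that their \emph{Alternating Direction Penalty Method} (ADPM) is asymptotically feasible on compact convex sets, even for nonconvex objectives. Here this theorem is derived from two comparisons of function values and the expansion of two squares. The proof uses no auxiliary result. It also removes the differentiability, rank, and Slater assumptions, and the geometric growth of the penalty. Their result for the unconstrained ADPM is reproved as well. Their remaining proposition says that the limit points of the \emph{Alternating Direction Method of Multipliers} (ADMM) satisfy the first order necessary conditions whenever the multipliers converge. A scalar example shows that it is false as stated, and two corrected versions are proved.
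\end{abstract}

\begin{IEEEkeywords}
Nonconvex Optimization, Penalty Methods, Alternating Minimization, ADMM
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{ptimization} problems over networks often consist of local problems joined by linear constraints. Alternating direction methods suit this structure, because they update one group of variables at a time. In applications such as sensor localization the local objectives are nonconvex, and it is then not even clear that the iterates come to satisfy the constraints that join them. Magn\'usson, Weeraddana, Rabbat, and Fischione~\cite{MWRF} gave early results on this question. This paper shows that their feasibility theorem has a much shorter proof, and revisits their other two propositions.

\subsection{Related Literature}

The ADPM was introduced in~\cite{MWRF}, and we know of no proof of its feasibility theorem other than the one given there. Penalty decomposition methods~\cite{KL} have related guarantees, but they run an inner loop for each value of the penalty parameter, whereas the ADPM makes a single sweep.

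As in~\cite{MWRF}, we view that sweep as inexact alternating minimization of the squared residual. For convex problems, exact alternating minimization has an $O(1/t)$ rate~\cite{Beck}. The closest inexact analysis that we know is~\cite{HRSO}, which treats quadratic coupling and allows vanishing errors under a quadratic growth condition. No growth condition is assumed here. We compare each update with a point between the current iterate and a solution. This device, and the type of recursion that it yields, are familiar from the conditional gradient method~\cite{FW,Jaggi}.

For the nonconvex ADMM, convergence is established under structural assumptions in~\cite{HLR,LP,WYZ}, and locally in~\cite{Harwood}. It is known that vanishing successive differences make limit points stationary, see, e.g., \cite[Corollary~6.5]{GGC}. Our first correction is of this kind, and its limiting argument is the usual one for sequential optimality conditions~\cite{AHM}. Our second correction uses Sard's theorem to rule out a slow drift of the objective, an idea taken from stochastic approximation~\cite{Benaim}.

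\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm that it induces. Results of~\cite{MWRF} are numbered as in its arXiv version.

\begin{defin}[\textbf{FON}]\label{def:fon}
Let
\[
\X=\{x \mid \phi_i(x)=0,\ i\in\mathcal E;\ \ \phi_i(x)\le 0,\ i\in\mathcal I\}
\]
be given by finitely many $C^1$ functions. A vector $\mu$ is \emph{admissible} at $x\in\X$ if $\mu_i\ge0$ and $\mu_i\phi_i(x)=0$ for all $i\in\mathcal I$. The point $x$ is \emph{regular} if the gradients $\nabla\phi_i(x)$ of the constraints with $\phi_i(x)=0$ are linearly independent. It satisfies the first order necessary (FON) conditions for a function $F$ on $\X$ if $\nabla F(x)+\sum_i\mu_i\nabla\phi_i(x)=0$ for some admissible $\mu$.
\end{defin}

\section{Problem Statement, Background, and Contribution}

We first fix the problem and the methods, and then say exactly what is proved.

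\subsection{Problem Statement}

The problem studied in~\cite{MWRF} is
\begin{equation}\label{eq:P}
\begin{aligned}
&\text{minimize} && f(x)+g(z)\\
&\text{subject to} && x\in\X,\quad z\in\Z,\quad Ax+Bz=c,
\end{aligned}
\end{equation}
where $\X\subseteq\R^{p_1}$, $\Z\subseteq\R^{p_2}$, and $c\in\R^q$. Neither $f$ nor $g$ need be convex. As in~\cite{MWRF}, a feasible point is assumed to exist throughout.

A feasible pair $(\bar x,\bar z)$ satisfies the FON conditions of~\eqref{eq:P} with multiplier $y$ if $\bar x$ satisfies them for $f(x)+y\T Ax$ on $\X$, and $\bar z$ satisfies them for $g(z)+y\T Bz$ on $\Z$.

\subsection{Alternating Direction Lagrangian Methods}

Put $h(x,z)=\|Ax+Bz-c\|^2$ and
\[
L_\rho(x,z,y)=f(x)+g(z)+y\T(Ax+Bz-c)+\tfrac{\rho}{2}h(x,z).
\]
Starting from $z(0)$ and $y(0)$, both methods compute, for $t=0,1,\dots$,
\begin{align}
x(t+1)&\in\operatorname*{argmin}_{x\in\X}\ L_{\rho(t)}(x,z(t),y(t)),\label{eq:x}\\
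z(t+1)&\in\operatorname*{argmin}_{z\in\Z}\ L_{\rho(t)}(x(t+1),z,y(t)).\label{eq:z}
\end{align}
They differ in the choice of $\rho(t)>0$ and $y(t)$. Our statements apply to any sequence generated in this way. The primal residual is
\[
r(t)=\|Ax(t)+Bz(t)-c\|,\qquad t\ge1.
\]

\subsection{Contribution and Structure of the Paper}

Section~\ref{sec:adpm} proves both ADPM results of~\cite{MWRF} at full strength. The main one is the feasibility theorem \cite[Proposition~2]{MWRF}. Its original proof introduces two best response maps and uses their continuity, sums the penalty errors, proves a lemma on almost monotone sequences, extracts a limit point, and applies optimality conditions under Slater's condition. The proof of Proposition~\ref{prop:main} below needs none of these steps.

Section~\ref{sec:admm} treats the ADMM. Here the original statement, \cite[Proposition~3]{MWRF}, cannot be proved, because Example~\ref{ex:cycle} refutes it. We identify the missing hypothesis and give a short proof of the corrected statement. We then show that this hypothesis holds automatically in a broad class of smooth problems, which includes the application discussed in Section~\ref{sec:app}.

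\section{Alternating Direction Penalty Method}\label{sec:adpm}

The unconstrained and constrained cases below are independent of each other. The main proof is in Section~\ref{sec:con}.

\subsection{Algorithm Description}

The ADPM performs \eqref{eq:x} and~\eqref{eq:z} with global minimizers. Its penalty parameters satisfy $\rho(t)\to\infty$, and $\{y(t)\}$ is an arbitrary bounded sequence.

\subsection{Algorithm Properties: Unconstrained Case}

We use the hypotheses of \cite[Proposition~1]{MWRF}.

\begin{assumption}\label{as:unc}
$\X=\R^{p_1}$, $\Z=\R^{p_2}$, $g=0$, $A=I$, $c=0$, the matrix $B$ has full column rank, and $f$ is $C^1$. In addition, one of the following holds:
\begin{itemize}
\item[a)] $\nabla f$ is bounded.
\item[b)] $\|B\|_\infty\le1$, $\|(B\T B)^{-1}B\T\|_\infty\le1$, and there is $K>0$ such that $x_i[\nabla f(x)]_i>0$ whenever $|x_i|>K$.
\end{itemize}
\end{assumption}

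\begin{prop}\label{prop:unc}
Let Assumption~\ref{as:unc} hold and run the ADPM with $y(t)=0$.
\begin{itemize}
\item[i)] We have $r(t)\to0$.\footnote{The limit is misprinted as $\infty$ in the statement of \cite[Proposition~1]{MWRF}.}
\item[ii)] If also $\sum_t1/\rho(t)=\infty$ and $(x(t),z(t))\to(\bar x,\bar z)$, then $(\bar x,\bar z)$ satisfies the FON conditions of~\eqref{eq:P}.
\end{itemize}
\end{prop}

\begin{proof}
The gradients of the two subproblems vanish at their solutions, so
\begin{align}
x(t+1)+Bz(t)&=-\nabla f(x(t+1))/\rho(t),\label{eq:u1}\\
B\T\big(x(t+1)+Bz(t+1)\big)&=0.\label{eq:u2}
\end{align}

i) The $z$-update minimizes $\|x(t+1)+Bz\|$, so \eqref{eq:u1} gives $r(t+1)\le\|\nabla f(x(t+1))\|/\rho(t)$. This settles case a). In case b) it remains to show that $x(t)$ is bounded. Enlarge $K$ so that $\|z(0)\|_\infty\le K$, and suppose that $\|z(t)\|_\infty\le K$. If $|x_i(t+1)|>K$, then \eqref{eq:u1} and the sign condition give $|[Bz(t)]_i|>K$, contrary to $\|B\|_\infty\le1$. Hence $\|x(t+1)\|_\infty\le K$. By~\eqref{eq:u2}, $z(t+1)=-(B\T B)^{-1}B\T x(t+1)$ obeys the same bound, which completes the induction.

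ii) The limit is feasible by i). Equations \eqref{eq:u1} and~\eqref{eq:u2} give
\[
B\T B\big(z(t+1)-z(t)\big)=B\T\nabla f(x(t+1))/\rho(t).
\]
Let $v=B\T\nabla f(\bar x)$. If $v\ne0$, the convergent sequence $v\T B\T Bz(t)$ increases by at least $\|v\|^2/(2\rho(t))$ at every large $t$, contradicting $\sum_t1/\rho(t)=\infty$. Thus $v=0$, and the FON conditions hold with $y=-\nabla f(\bar x)$.
\end{proof}

\subsection{Algorithm Properties: Constrained Case}\label{sec:con}

One assumption suffices for the main result.

\begin{assumption}\label{as:con}
The sets $\X$ and $\Z$ are convex and bounded, and $f$ and $g$ are bounded on them.
\end{assumption}

In \cite[Proposition~2]{MWRF}, the sets are convex and compact and the functions are $C^1$, so Assumption~\ref{as:con} holds. That proposition also requires Slater's condition, full column rank of $A$ and $B$, and nondecreasing penalties with $\rho(t+\kappa)\ge\Delta\rho(t)$ for some $\kappa\ge1$ and $\Delta>1$. It is therefore a special case of the following.

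\begin{prop}\label{prop:main}
Under Assumption~\ref{as:con}, the ADPM satisfies $r(t)\to0$.
\end{prop}

\begin{proof}
Let $M$ bound $|f(x)+g(z)+y(t)\T(Ax+Bz-c)|$ over $\X\times\Z$ and all $t$, and put $\epsilon(t)=4M/\rho(t)$. An inequality between two values of $L_{\rho(t)}(\cdot,\cdot,y(t))$ then implies the same inequality for $h$, up to an error $\epsilon(t)$. Hence, for all $t\ge1$, $x\in\X$, and $z\in\Z$,
\begin{align}
r(t+1)^2&\le h(x,z(t))+\epsilon(t),\label{eq:c1}\\
r(t)^2&\le h(x(t),z)+\epsilon(t-1).\label{eq:c2}
\end{align}
Here \eqref{eq:c1} holds because, by \eqref{eq:x} and~\eqref{eq:z}, the Lagrangian does not increase from $(x,z(t))$ to $(x(t+1),z(t))$ to $(x(t+1),z(t+1))$. Inequality~\eqref{eq:c2} comes from the update that produced $z(t)$.

Fix a feasible point $(x^\circ,z^\circ)$, and let $D$ bound $\|A(x-x^\circ)\|^2+\|B(z-z^\circ)\|^2$ on $\X\times\Z$. Put
\[
a=A(x(t)-x^\circ),\qquad b=B(z(t)-z^\circ),
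\]
so that $a+b=Ax(t)+Bz(t)-c$. For $0<\theta\le1/2$, take $x=(1-\theta)x(t)+\theta x^\circ$ and $z=(1-\theta)z(t)+\theta z^\circ$. Then
\begin{align*}
h(x,z(t))+h(x(t),z)&=\|a+b-\theta a\|^2+\|a+b-\theta b\|^2\\
&\le(2-2\theta)\,r(t)^2+\theta^2D,
\end{align*}
since the cross terms sum to $-2\theta\|a+b\|^2$. Adding \eqref{eq:c1} and~\eqref{eq:c2} therefore gives
\begin{equation}\label{eq:rec}
r(t+1)^2\le(1-2\theta)\,r(t)^2+\theta^2D+\epsilon(t)+\epsilon(t-1).
\end{equation}
The number $R=\limsup_t r(t)^2$ is finite because the sets are bounded. Since $\epsilon(t)\to0$, \eqref{eq:rec} yields $R\le(1-2\theta)R+\theta^2D$, that is, $R\le\theta D/2$. Letting $\theta\to0$ gives $R=0$.
\end{proof}

\begin{remark}
Convexity was used only along segments ending at $x^\circ$ and $z^\circ$. It is enough that $\X$ and $\Z$ be star-shaped about the two components of one feasible point.
\end{remark}

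\begin{remark}
The proof also gives a rate. Set $\theta=1/(t+1)$ in~\eqref{eq:rec}, multiply by $t(t+1)$, and sum over $1\le t<T$. The residual terms telescope, leaving
\[
r(T)^2\le\frac DT+\frac1{T(T-1)}\sum_{t=1}^{T-1}t(t+1)\big(\epsilon(t)+\epsilon(t-1)\big).
\]
For the geometrically growing penalties of~\cite{MWRF} the sum is bounded, so $r(T)^2\le D/T+O(T^{-2})$.
\end{remark}

\section{Alternating Direction Method of Multipliers}\label{sec:admm}

\subsection{Algorithm Description}

The ADMM keeps $\rho(t)=\rho$ fixed and follows \eqref{eq:x} and~\eqref{eq:z} by
\begin{equation}\label{eq:y}
y(t+1)=y(t)+\rho\big(Ax(t+1)+Bz(t+1)-c\big).
\end{equation}
For this method, \cite{MWRF} expressly allows the subproblems to be solved only to local optimality.

\subsection{Algorithm Properties}

The next assumption collects the hypotheses of \cite[Proposition~3]{MWRF}.

\begin{assumption}\label{as:admm}
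The functions $f$ and $g$ are $C^1$, and both $\X$ and $\Z$ have the form in Definition~\ref{def:fon}. Each update returns a local or global minimizer of its subproblem. At every limit point $(\bar x,\bar z)$ of the iterates, $\bar x$ and $\bar z$ are regular. Finally, $y(t)\to\bar y$.
\end{assumption}

It is asserted in~\cite{MWRF} that every limit point then satisfies the FON conditions of~\eqref{eq:P}. This fails already in one dimension.

\begin{example}\label{ex:cycle}
Let $\X=\Z=\R$, let the coupling constraint be $x-z=0$, and take
\[
f(x)=\tfrac14x^4-\tfrac32x^2,\qquad g=0,\qquad\rho=1.
\]
Suppose that $z(t)=\sigma\in\{-1,1\}$ and $y(t)=0$. The objective of the $x$-update has derivative $x^3-2x-\sigma$. This vanishes at $x=-\sigma$, where the second derivative is $1$, so we may take the strict local minimizer $x(t+1)=-\sigma$. Then $z(t+1)=-\sigma$ and $y(t+1)=0$. Hence
\[
x(t)=z(t)=(-1)^t,\qquad y(t)=0
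\]
is a run that satisfies Assumption~\ref{as:admm}. The FON conditions require $f'(\bar x)+y=0$ and $y=0$. Since $f'(\pm1)=\mp2$, neither limit point satisfies them, with any multiplier.
\end{example}

The proof in~\cite{MWRF} breaks at the claim that $\sum_t(Ax(t)+Bz(t+1)-c)$ converges. In Example~\ref{ex:cycle}, the terms of this series are $2(-1)^t$. What is missing is control of the \emph{dual residual}~\cite[Section~3.3]{Boyd},
\[
s(t)=\rho A\T B\big(z(t)-z(t-1)\big).
\]

To prove the corrected statement we use the Fritz John theorem~\cite{MF}. It says that if $x$ is a local minimizer of a $C^1$ function $F$ on a set $\X$ as in Definition~\ref{def:fon}, then
\[
\mu_0\nabla F(x)+\textstyle\sum_i\mu_i\nabla\phi_i(x)=0
\]
for some unit vector $(\mu_0,\mu)$ with $\mu_0\ge0$ and $\mu$ admissible at $x$. Regularity of $x$ is not required, and this makes Lemmas~3--5 of~\cite{MWRF} unnecessary.

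\begin{prop}\label{prop:admm}
Let Assumption~\ref{as:admm} hold, and let $(x(t_k),z(t_k))\to(\bar x,\bar z)$ along a subsequence. If $s(t_k)\to0$, then $(\bar x,\bar z)$ satisfies the FON conditions of~\eqref{eq:P} with multiplier $\bar y$.
\end{prop}

\begin{proof}
By~\eqref{eq:y}, $r(t)=\|y(t)-y(t-1)\|/\rho\to0$. As $\X$ and $\Z$ are closed, $(\bar x,\bar z)$ is feasible. Again by~\eqref{eq:y}, the gradients of the subproblem objectives at their local minimizers $x(t)$ and $z(t)$ are
\begin{equation}\label{eq:grads}
\nabla f(x(t))+A\T y(t)-s(t),\quad \nabla g(z(t))+B\T y(t).
\end{equation}
Apply the Fritz John theorem at $x(t_k)$, and pass to a subsequence on which the unit vectors converge. Their limit is a unit vector $(\mu_0,\mu)$, with $\mu_0\ge0$ and $\mu$ admissible at $\bar x$, such that
\[
\mu_0\big(\nabla f(\bar x)+A\T\bar y\big)+\textstyle\sum_i\mu_i\nabla\phi_i(\bar x)=0.
\]
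Regularity of $\bar x$ excludes $\mu_0=0$. Dividing by $\mu_0$ gives the condition at $\bar x$. The same argument with the second gradient in~\eqref{eq:grads} gives the condition at $\bar z$.
\end{proof}

\begin{remark}
If $z(t)$ converges, then $s(t)\to0$. Thus \cite[Corollary~1]{MWRF}, which concerns convergent iterates, remains valid. When there are no constraints defining $\X$, the added hypothesis is also necessary: the first gradient in~\eqref{eq:grads} is then zero, so $s(t_k)\to\nabla f(\bar x)+A\T\bar y$.
\end{remark}

The cycle in Example~\ref{ex:cycle} depends on $x$-updates that move uphill. We now exclude such updates.

\begin{assumption}\label{as:smooth}
The iterates are bounded, $f$ and the functions defining $\X$ are of class $C^{p_1}$, and for all $t\ge1$,
\begin{equation}\label{eq:desc}
L_\rho(x(t+1),z(t),y(t))\le L_\rho(x(t),z(t),y(t)).
\end{equation}
\end{assumption}

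Condition~\eqref{eq:desc} holds for global minimizers, and for any descent method started at $x(t)$. We use Sard's theorem~\cite{Sard} in the following form: for $k\ge1$, the critical values of a real $C^k$ function on a $C^k$ submanifold of $\R^k$ have Lebesgue measure zero.

\begin{prop}\label{prop:sard}
Under Assumptions~\ref{as:admm} and~\ref{as:smooth}, $s(t)\to0$. Consequently, every limit point satisfies the FON conditions of~\eqref{eq:P} with multiplier $\bar y$.
\end{prop}

\begin{proof}
Put $F(x)=f(x)+\bar y\T Ax$, $F_t=F(x(t))$, and
\begin{align*}
d(t)&=A\big(x(t+1)-x(t)\big),\\
e(t)&=y(t)-\bar y+\rho\big(Ax(t)+Bz(t)-c\big).
\end{align*}
Since $y(t)\to\bar y$ and $r(t)\to0$, we have $e(t)\to0$ and $s(t+1)+\rho A\T d(t)\to0$. Expanding~\eqref{eq:desc} gives
\begin{align}
F_{t+1}-F_t&\le-e(t)\T d(t)-\tfrac\rho2\|d(t)\|^2\notag\\
&\le\tfrac1\rho\|e(t)\|^2-\tfrac\rho4\|d(t)\|^2.\label{eq:F}
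\end{align}
If the bounded sequence $F_t$ converges, then \eqref{eq:F} gives $d(t)\to0$. Hence $s(t)\to0$, and Proposition~\ref{prop:admm} finishes the proof.

Suppose instead that it does not converge, and take any $\alpha$ with $\liminf F_t<\alpha<\limsup F_t$. There are infinitely many $t$ with $F_t\le\alpha<F_{t+1}$. Along these indices, \eqref{eq:F} gives $F_{t+1}\to\alpha$ and $d(t)\to0$, and so $s(t+1)\to0$. By boundedness and Proposition~\ref{prop:admm}, some regular point $\bar x$ with $F(\bar x)=\alpha$ satisfies the FON conditions for $F$ on $\X$.

Let $J=\{i\mid\phi_i(\bar x)=0\}$. The points at which the $\phi_i$, $i\in J$, vanish and have independent gradients form a $C^{p_1}$ submanifold $\mathcal M_J$ of $\R^{p_1}$. It contains $\bar x$, and $\nabla F(\bar x)$ is normal to it. So $\alpha$ is a critical value of $F$ on $\mathcal M_J$. There are finitely many index sets $J$, so by Sard's theorem such values cannot fill an interval. This is a contradiction.
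\end{proof}

We do not decide here whether the conclusion holds for global minimizers without the boundedness and smoothness in Assumption~\ref{as:smooth}.

\section{Application: Cooperative Localization}\label{sec:app}

In \cite[Section~V]{MWRF}, sensor localization is written in the form~\eqref{eq:P} with a quartic polynomial $f$, with $g=0$, and with $\X$ and $\Z$ equal to the whole spaces. Convergence of the multipliers is used there as a test of the ADMM. For this problem the smoothness and regularity requirements above hold automatically. Suppose that the iterates stay bounded, and that each node returns a local minimizer that is no worse than its previous iterate. Then Proposition~\ref{prop:sard} shows that convergence of the multipliers does certify the FON conditions at every limit point.

\section{Conclusions}

The feasibility theorem for the ADPM follows by moving each block slightly toward a feasible point and adding the two resulting inequalities. This requires only bounded convex sets, bounded objectives and multipliers, and a divergent penalty. For the ADMM with locally solved subproblems, convergence of the multipliers does not by itself imply the FON conditions. It does so when the dual residual vanishes, which is automatic for bounded runs on smooth problems whose $x$-updates do not move uphill.

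\end{document}
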